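# Gaussian Process Inference by Gradient Boosting Suffers a Curse of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting with randomized oblivious trees is associated with a Gaussian process whose kernel weights each leaf by its inverse size. This paper finds the worst-case spectrum of that kernel. For depth $m\ge3$, $d$ features and $N$ points, the $k$-th eigenvalue is $O((d\log N/k)^{m/(m-1)})$, and this is attained up to a constant. As a result, the posterior variance can decay as slowly as $N^{-1/m}$. To sample the prior with squared Wasserstein error $\eta$, Kernel Gradient Boosting needs $\Theta((d\log N/\eta)^m)$ trees in the worst case, and the best possible tree sampler needs $\Theta((d\log N)^m/\eta^{m-1})$. The slow decay already occurs for uniform features on a simplex, where it makes regression polynomially less accurate than on a cube.

## 1 Introduction

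Gradient-boosted decision trees (GBDT) (Friedman, 2001) are a standard tool for tabular data. Ustimenko et al. (2023) connected boosting of oblivious trees, the weak learners of CatBoost (Prokhorenkova et al., 2018), to a Gaussian process. They also proposed a posterior sampler, Kernel Gradient Boosting (KGB). Its validity was shown in the limit of infinitely many trees, and generalization was left open.

This paper determines how good quantitative versions of these results can be. Put $D=d\log N$, and let $\lambda$ be the ratio of the noise variance to the kernel scale. For a fixed depth $m\ge3$, we obtain the following worst-case orders. The upper and lower bounds match up to constants in the ranges given in Section 3.

| Quantity | Worst-case order |
|---|---|
| $k$-th eigenvalue of the kernel | $(D/k)^{m/(m-1)}$ |
| Average posterior variance | $D(\lambda/N)^{1/m}$ |
| Squared $W_2$ error of the KGB prior with $T$ trees | $DT^{-1/m}$ |
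| The same error for the best sampler with $T$ trees | $(D^m/T)^{1/(m-1)}$ |

One might expect the depth to affect only logarithms. This is what happens for the kernel that counts shared leaves without weighting them (McCartan & Huang, 2026). Boosting, however, averages the residuals in each leaf, so a tiny leaf carries as much prior variance as a large one. If the support of the data has an oblique boundary, then $m$ splits can cut off many disjoint tiny leaves along it. From depth three on, these leaves dominate the spectrum.

The effect does not need an artificial dataset. When uniform features are moved from the cube to the simplex, the squared error for Lipschitz targets of a *single* feature grows from $N^{-2/3}$ to $N^{-m/(2m-1)}$, up to logarithms.

## 2 Background

A *design* consists of points $x_1,\dots,x_N\in\mathbb R^d$ and $n$ thresholds for each feature. It is *balanced* if each of the $n+1$ bins of each feature holds $\lfloor N/(n+1)\rfloor$ or $\lceil N/(n+1)\rceil$ points, as in the usual quantization. We use the empirical inner product $\langle f,g\rangle=\frac1N\sum_if(x_i)g(x_i)$. Norms, covariance operators and the Wasserstein distance $W_2$ all refer to it.

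### 2.1 Gradient boosted decision trees

An oblivious tree structure $\nu$ is a set of $m$ of the $nd$ splits. A *tree* is a function that is constant on the leaves of some $\nu$. Let $P_\nu$ be the orthogonal projection that averages within these leaves. With regularization $\lambda$ and $\mu=\lambda/N$, boosting iterates
$$f_{t+1}=(1-\epsilon\mu)f_t+\epsilon P_{\nu_t}(y-f_t),\qquad f_0=0.\tag{1}$$
The splits of $\nu_t$ are chosen greedily after adding noise of strength $\beta$ to their scores. For $\beta=\infty$, the $\nu_t$ are independent draws from the uniform distribution $\pi$.

Write $N(R)$ for the number of points in a set $R$. The kernel of Ustimenko et al. (2023) and its covariance operator are
$$\mathcal K(x,x')=\mathbb E_{\nu\sim\pi}\sum_{R\text{ leaf of }\nu}\frac{N\,\mathbf 1_R(x)\mathbf 1_R(x')}{\max\{N(R),1\}},\qquad \Sigma=\frac1N\big[\mathcal K(x_i,x_j)\big]_{i,j}=\mathbb E_\pi P_\nu .$$
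The eigenvalues $1=\kappa_1\ge\dots\ge\kappa_N\ge0$ of $\Sigma$ sum to at most $2^m$.

### 2.2 Gaussian process inference

We normalize the prior to $\mathcal{GP}(0,\mathcal K)$, so the noise variance is $\lambda$. Put $S=\Sigma(\Sigma+\mu)^{-1}$. On the design, the posterior has mean $Sy$ and covariance operator
$$\widetilde\Sigma=\mu S=\Sigma-\Sigma^2(\Sigma+\mu)^{-1}.$$
We write $\widetilde{\mathcal K}(x,x)$ for the posterior variance at $x$. Its average over the design is
$$U(\mu)=\operatorname{tr}\widetilde\Sigma=\sum_k\frac{\mu\kappa_k}{\kappa_k+\mu}.$$

KGB follows the sample-then-optimize scheme (Matthews et al., 2017). It draws $T$ structures from $\pi$ and gives each leaf $R$ an independent $\mathcal N(0,N/\max\{N(R),1\})$ value. Let $h_T$ be the sum of these trees divided by $\sqrt T$. KGB then runs (1) on perturbed labels to solve a ridge problem. We grant it the exact solution, so that its output is
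$$h_T+S(y-h_T+\xi),\tag{2}$$
where $\xi$ has independent $\mathcal N(0,\lambda)$ entries. We include prior sampling as the case $\mu=\infty$, in which $\widetilde\Sigma=\Sigma$ and the output is $h_T$.

## 3 Spectrum of the GBDT kernel

### 3.1 Preliminaries

Throughout, $d\ge m\ge3$ and $N\ge2$. Fix $\gamma\in(0,1)$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$ and $\gamma$. Lower bounds assume that $N$ exceeds such a constant.

We call a number $p>0$ *admissible* if
$$Dp^{1/m}\le\min\{1,\;N^{1-\gamma}p\}.$$
A restriction of this kind is necessary, since $U(p)\le\min\{2^m,Np\}$. If $D^m\le T\le N^{1-\gamma}$, then both $1/T$ and $(D/T)^{m/(m-1)}$ are admissible. For fixed $d$, $\lambda$ and $\gamma<1/m$, so is $\lambda/N$ when $N$ is large.

### 3.2 Compression of the kernel

The upper bounds come from a family of trees that captures most of the prior variance. Let $\Pi_V$ be the orthogonal projection onto $V$.

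**Lemma 3.1** (Compression). *For every design and every integer $T\ge1$, there is a space $V$ spanned by at most $T$ trees such that*
$$\operatorname{tr}\big((I-\Pi_V)\Sigma\big)\lesssim(D^m/T)^{1/(m-1)}.$$

The key observation is that the size of a leaf is monotone in each threshold. Its level sets in the space of thresholds therefore have $(m-1)$-dimensional boundaries, whatever the data. Away from these boundaries, a sparse grid approximates the leaves well. See Appendix B for the proof.

### 3.3 A hard design

The lower bounds come from many orthogonal directions, each visible to exactly one tree structure.

**Lemma 3.2** (Hard design). *For every admissible $p$, there are a balanced design, orthonormal vectors $(\chi_\alpha)_{\alpha\in\mathcal A}$ and distinct structures $(\nu_\alpha)_{\alpha\in\mathcal A}$ such that:*

1. *$|\mathcal A|\gtrsim Dp^{1/m-1}$;*
2. *the probability $q=\binom{nd}{m}^{-1}$ of one structure satisfies $p\lesssim q\le p$;*
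3. *$\|P_{\nu_\alpha}\chi_\alpha\|^2\ge8^{-m}$, and $P_\nu\chi_\alpha=0$ for all $\nu\ne\nu_\alpha$.*

The design stacks about $\log N$ oblique layers of points, each twice as dense as the previous one. It uses $n\asymp p^{-1/m}/d$ thresholds per feature. See Appendix C.

### 3.4 Worst-case eigenvalues

**Theorem 3.3.** *For every design and every $k\le N$,*
$$\kappa_k\lesssim(D/k)^{m/(m-1)}.$$
*For each $k$ with $D^m\le k\le N^{1-\gamma}$, some balanced design satisfies the reverse inequality.*

This theorem and those of Section 4 are proved in Appendix D.

**Remark 3.4.** The lemma "Covariation majorization" of Ustimenko et al. (2023) states that the nonzero eigenvalues of $\Sigma$ are at least $1/N$. This cannot hold in general. Let $d=m$, and suppose that no two points share all their bins. The indicators of the lower orthants at the points' bins are then trees forming a triangular basis, so $\Sigma$ is invertible. Theorem 3.3 gives $0<\kappa_N=o(1/N)$. We use none of that paper's convergence estimates.

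## 4 Gaussian inference

### 4.1 Posterior variance

**Theorem 4.1.** *For every design, $U(\mu)\lesssim D\mu^{1/m}$. For every admissible $\mu$, some balanced design satisfies the reverse inequality.*

*Moreover, suppose that the thresholds are fixed in advance and $x_1,\dots,x_N,x$ are i.i.d. from any distribution. Then*
$$\mathbb E\min\{\widetilde{\mathcal K}(x,x),\lambda\}\lesssim D(\lambda/N)^{1/m}.$$

The last bound limits false alarms in out-of-domain detection. For $0<a\le\lambda$, a fresh in-domain point has posterior variance above $a$ with probability $\lesssim D(\lambda/N)^{1/m}/a$.

### 4.2 Sampling with KGB

**Theorem 4.2.** *Let $\mu\in(0,\infty]$ and $p=\min\{\mu,1/T\}$. For every design and all labels, the squared $W_2$ distance between the law of (2) and the posterior is $\lesssim Dp^{1/m}$. If $p$ is admissible, then on some balanced design it is $\gtrsim Dp^{1/m}$ for all labels.*

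So, in the worst case, the error is comparable to the whole posterior variance until $T$ reaches $N/\lambda$. It then decays as $T^{-1/m}$ for as long as $1/T$ is admissible.

### 4.3 Sampling with arbitrary trees

Now let the sampler choose structures and leaf values in any way. Let $E_T(y)$ be the smallest squared $W_2$ distance between the posterior given $y$ and a distribution on sums of $T$ trees.

**Theorem 4.3.** *Let $\mu\in(0,\infty]$ and $p=\min\{\mu,(D/T)^{m/(m-1)}\}$. For every design, $E_T(0)\lesssim Dp^{1/m}$. If $p$ is admissible, then on some balanced design $E_T(y)\gtrsim Dp^{1/m}$ for all $y$.*

*If $y$ is drawn from the model, then for every $\mu$ the mean of $E_T(y)$ equals the value of $E_T$ for the prior.*

The lower bound covers every random strength, learning-rate schedule, Langevin noise and refitting of leaves. It also covers non-symmetric trees of depth $m$, since each is a sum of at most $2^m$ oblivious trees. Thus a better sampler can reduce the number of prior trees from $(D/\eta)^m$ to $D^m/\eta^{m-1}$, and no further.

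## 5 Example: the cube and the simplex

The design in Lemma 3.2 depends on the target accuracy. We now give one fixed distribution with the same spectral exponent.

Let $d=m$, and use the thresholds $k/(n+1)$, $1\le k\le n$, with $N^{1/3}\le n\le N$. The points are i.i.d. uniform either on the cube $[0,1]^m$ or on the simplex
$$\Delta=\Big\{x\in[0,1]^m:\ \sum_jx^{(j)}\le1\Big\}.$$
For regression, the labels are $f(x_i)$ plus independent standard Gaussian noise. Here $f(x)=\varphi(x^{(1)})$, where $\varphi$ is 1-Lipschitz and $|\varphi|\le1$. The risk is $\mathcal R(\hat f)=\sup_\varphi\mathbb E\|\hat f-f\|^2$.

**Theorem 5.1.**

*(a) For fixed $\lambda>0$ and a fresh point $x$, the quantity $\mathbb E\min\{\widetilde{\mathcal K}(x,x),\lambda\}$ is $\lesssim N^{-1/2}\log^{2m}N$ on the cube and $\gtrsim N^{-1/m}$ on the simplex. These constants may depend on $\lambda$.*

*(b) With a suitable $\lambda$, the posterior mean has risk $\lesssim N^{-2/3}\log^{2m}N$ on the cube and $\lesssim(\log N/N)^{m/(2m-1)}$ on the simplex.*

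*(c) On the simplex, for every $\lambda>0$, the posterior mean has risk*
$$\mathcal R\gtrsim N^{-m/(2m-1)}/\log N.$$
*The same bound holds for $f_T$ in (1) with $\beta=\infty$, for all deterministic $\lambda\ge0$, $T\ge1$ and $0<\epsilon\le1/(1+\mu)$.*

So neither shrinkage nor early stopping removes the loss. The proof is in Appendix E.

## 6 Conclusion

We found the worst-case spectrum of the boosting kernel. From it we derived sharp rates for the posterior variance, for KGB and for the best tree sampler. All of these have exponents that deteriorate with the depth.

Some questions remain. Our constants grow rapidly with $m$. Errors are measured on the design, except in the statements about a fresh point. The upper bound in Theorem 4.3 concerns the size of the ensemble, and we have not studied the time needed to build it. Finally, Theorem 5.1(c) treats the kernel regime $\beta=\infty$, and we do not know whether greedy splits avoid this loss.

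## A Additional related work

The closest quantitative results are those of McCartan & Huang (2026) on the Gaussian process limit of BART. Their kernel has no leaf weights, and its RKHS is a mixed Sobolev space. For densities bounded above and below on the cube, they obtain squared regression error $N^{-2/3}$ with $N^{1/3}$ random trees, up to logarithms. Theorem 5.1 shows that this error rate fails for the boosting kernel on the simplex.

Vu & Watson (2026) derive rates for forests by assuming polynomial eigenvalue decay of an average of leaf projections. Theorem 3.3 proves a decay bound for uniform oblivious trees with no assumption on the data, and shows it to be optimal. Kanoh (2026) uses the leaf-weighted kernel to study double descent. Dombry & Duchamps (2022) prove that population boosting with completely random trees converges in $L_2$.

The operator in Appendix B is a weighted rectangular Hardy operator. See Stepanov & Ushakova (2020) for boundedness of such operators, and Karol' & Nazarov (2010) for spectra of tensor products.

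Several of our tools are classical. Lemma B.1 is a sparse-grid approximation (Smolyak, 1963). Lemma B.2 uses a Whitney-type decomposition and the usual count of boundary cells of a monotone set. Bounding eigenvalues through adapted dyadic partitions goes back to Birman & Solomyak (1967). The coupling through square roots of covariances is used for wide networks by Basteri & Trevisan (2024). The spectral bias–variance analysis of boosting is due to Bühlmann & Yu (2003).

## B Proof of Lemma 3.1

For a set $R$, put $\psi_R=\mathbf 1_R/\|\mathbf 1_R\|$, with $\psi_R=0$ if $N(R)=0$. Then
$$\operatorname{tr}\big((I-\Pi_V)\Sigma\big)=\mathbb E_\pi\sum_{R\text{ leaf of }\nu}\operatorname{dist}^2(\psi_R,V).\tag{3}$$

### B.1 Reduction to orthants

Let $\mathrm{bin}_j(x)\in\{0,\dots,n\}$ be the bin of $x$ in feature $j$. For $u\in(0,1]$, the set $\{\mathrm{bin}_j/n<u\}$ is the lower side of split number $\lceil nu\rceil$. The set $\{1-\mathrm{bin}_j/n<u\}$ is the upper side of split number $n+1-\lceil nu\rceil$. If $u$ is uniform, both split numbers are uniform.

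A *pattern* is a map $z=(z_1,\dots,z_m)$ whose coordinates are among the $2d$ functions $\mathrm{bin}_j/n$ and $1-\mathrm{bin}_j/n$. For $u\in[0,1]^m$, define the orthant
$$Q_z(u)=\{x: z_i(x)<u_i\text{ for all }i\}.$$
It is empty or an intersection of sides of at most $m$ splits, so its indicator is a tree.

We have $\pi(\nu)\le(m/(nd))^m\le e^m\,m!/(nd)^m$. So $\pi(\nu)$ is at most $e^m$ times the probability that $m$ independent uniform splits form $\nu$. Hence
$$\operatorname{tr}\big((I-\Pi_V)\Sigma\big)\le\Big(\frac ed\Big)^m\sum_z\int_{(0,1]^m}\operatorname{dist}^2(\psi_{Q_z(u)},V)\,du.\tag{4}$$

Fix a pattern and drop it from the notation. The function $F(u)=N(Q(u))/N$ is nondecreasing in each coordinate and takes values in $\{0\}\cup[1/N,1]$.

### B.2 Main lemmas

**Lemma B.1.** *Let $C=\prod_i(a_i,a_i+h]\subset(0,1]^m$ have top corner $c$, and let $L\ge0$ be an integer. There is a space $V$ spanned by $\lesssim2^L(L+1)^m$ orthant indicators such that*
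$$\int_C\operatorname{dist}^2(\mathbf 1_{Q(u)},V)\,du\lesssim h^mF(c)\,2^{-L}(L+1)^m.$$

*Proof.* For $u\in C$ and $l\ge0$, let $u_i^{l}$ be the largest point of $a_i+2^{-l}h\mathbb Z$ strictly below $u_i$. Put $u_i^{-1}=0$. The intervals $[u_i^{l-1},u_i^{l})$, $l\ge0$, partition $[0,u_i)$.

For $l=0$, the interval is $[0,a_i)$. For $l\ge1$, it is either empty or a grid interval of length $2^{-l}h$, with $u_i$ lying within $2^{-l}h$ above its right end. So the $l$-th interval has at most $2^l$ nonempty values. It contains a given number for at most a fraction $2^{-l}$ of the values of $u_i$.

Taking products splits $Q(u)$ into disjoint boxes $B_l(u)$, $l\in\mathbb Z_{\ge0}^m$. Write $|l|=\sum_il_i$. As $u$ varies, at most $\sum_{|l|\le L}2^{|l|}\le2^L(L+1)^m$ nonempty boxes with $|l|\le L$ occur. The indicator of each is a signed sum of $2^m$ orthant indicators. Let these orthant indicators span $V$.

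All the boxes lie in $Q(c)$, and a given point belongs to $B_l(u)$ for at most a fraction $2^{-|l|}$ of $u\in C$. So the integral is at most
$$\sum_{|l|>L}\int_C\frac{N(B_l(u))}N\,du\le h^mF(c)\sum_{|l|>L}2^{-|l|}\lesssim h^mF(c)\,2^{-L}(L+1)^m.\qquad\square$$

**Lemma B.2.** *For every integer $r\ge0$, there is a space $V$ spanned by $\lesssim2^{r(m-1)}\log N$ orthant indicators such that*
$$\int_{(0,1]^m}\operatorname{dist}^2(\psi_{Q(u)},V)\,du\lesssim2^{-r}\log N.$$

*Proof.* The set $\{F>0\}$ is covered by $O(\log N)$ shells $\{t/2<F\le t\}$. It suffices to prove both bounds for one shell, without the factor $\log N$. Put $\Omega=\{F\le t\}$. This set is closed under decreasing coordinates.

Consider the dyadic cubes of side $2^{-s}$, half-open as in Lemma B.1. Call a cube *mixed* if it meets both $\Omega$ and its complement. Two distinct cubes that differ by a multiple of $(1,\dots,1)$ cannot both be mixed: if the upper one meets $\Omega$, then the lower one lies inside $\Omega$. There are at most $m2^{s(m-1)}$ such diagonals, and hence at most that many mixed cubes.

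Now take the maximal dyadic cubes contained in $\Omega$. Each is the unit cube or has a mixed parent, so $\lesssim2^{s(m-1)}$ of them have side $2^{-s}$. Those with $s\le r$, together with the mixed cubes of side $2^{-r}$, cover $\Omega$. These mixed cubes have total volume at most $m2^{-r}$, and on them we bound the integrand by $1$.

To each maximal cube of side $2^{-s}$ with $s\le r$, apply Lemma B.1 with $L=\lceil3(r-s)/2\rceil$. Its top corner belongs to $\Omega$, so $F(c)/F(u)\le2$ for $u$ in the shell. With $j=r-s$, the number of indicators used is
$$\lesssim\sum_{s\le r}2^{s(m-1)}2^{3j/2}(j+1)^m=2^{r(m-1)}\sum_{j=0}^r2^{-j(m-5/2)}(j+1)^m.$$
The contribution of these cubes to the integral over the shell is
$$\lesssim\sum_{s\le r}2^{s(m-1)}2^{-sm}2^{-3j/2}(j+1)^m=2^{-r}\sum_{j=0}^r2^{-j/2}(j+1)^m.$$
Both sums over $j$ are bounded, the first because $m\ge3$. $\square$

To prove Lemma 3.1, add the spaces from Lemma B.2 over all $(2d)^m$ patterns. This takes at most $C_1d^m2^{r(m-1)}\log N$ trees for a constant $C_1$. By (4), the trace is $\lesssim2^{-r}\log N$. Choosing the largest $r\ge0$ with $C_1d^m2^{r(m-1)}\log N\le T$ gives the claim. If there is no such $r$, then $T\lesssim D^m$, and $V=\{0\}$ suffices. $\square$

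## C Proof of Lemma 3.2

**Parameters.** Put
$$M=\Big\lceil\frac{m}{dp^{1/m}}\Big\rceil,\qquad J=\Big\lceil\frac\gamma2\log N\Big\rceil,\qquad n+1=16M.$$
Admissibility gives $M\ge m\log N$. Hence $J\le M$ and $M\asymp p^{-1/m}/d$. Since $(nd/m)^m\le\binom{nd}m\le(nd)^m$, property 2 holds.

All features take values in $\{0,\dots,n\}$, with thresholds at the half-integers. Call a value *low* if it is below $4M$. Choose disjoint groups $G_1,\dots,G_m$ of $\lfloor d/m\rfloor$ features each. Let $\mathcal A$ consist of the pairs $\alpha=(\mathbf j,b)$ with
$$\mathbf j\in G_1\times\dots\times G_m,\qquad b\in\mathbb Z_{\ge0}^m,\qquad M\le|b|<M+J.$$
Then $|\mathcal A|\gtrsim d^mM^{m-1}J\gtrsim Dp^{1/m-1}$, which is property 1.

**Marked points.** For each $\alpha=(\mathbf j,b)$ and each $e\in\{0,1\}^m$, take $w_b=2^{|b|-M}$ copies of the point with
$$x^{(j_i)}=2b_i+e_i\quad(1\le i\le m),\qquad x^{(j)}=4M+b_1\quad\text{for all other }j.$$
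We call these $2^mw_b$ points the *cell* of $\alpha$. Their low features are exactly $j_1,\dots,j_m$. Copies can be made distinct by moving them within their bins.

**Balancing.** By admissibility, the number of marked points is $\lesssim d^mM^{m-1}2^J\lesssim N^{1-\gamma/2}$. Given $\mathbf j$, the value of any one feature determines one coordinate of $b$. So each bin of each feature holds $\lesssim d^mM^{m-2}2^J\lesssim N^{1-\gamma/2}/M$ marked points. For large $N$, at most $N/4$ points are therefore marked, and no bin holds more than $N/(n+1)$ of them.

Assign values to the remaining points one feature at a time, so that the design becomes balanced. Each feature needs at most $N/4+4M\le N/3$ further low values, since $M\lesssim N^{1-\gamma/2}$. Fix two disjoint sets of $\lfloor N/3\rfloor$ unmarked points. Place the further low values of features in $G_1$ within the first set, and those of all other features within the second. Then no unmarked point is low both in a feature of $G_1$ and in a feature of $G_2$.

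**Property 3.** Let $\chi_\alpha$ be the unit vector proportional to $(-1)^{|e|}$ on the cell of $\alpha$ and zero elsewhere. These vectors have disjoint supports. Let $\nu_\alpha$ consist of the splits $x^{(j_i)}\le2b_i+\frac12$, $1\le i\le m$. These structures are distinct.

Any $\nu\ne\nu_\alpha$ lacks one of the splits of $\nu_\alpha$, say the $i$-th. Flipping $e_i$ then preserves the leaf of $\nu$ and reverses the sign of $\chi_\alpha$. So $P_\nu\chi_\alpha=0$.

Finally, let $R=\{x^{(j_i)}\le2b_i+\frac12\text{ for all }i\}$ be the lowest leaf of $\nu_\alpha$. Its points are low in $j_1,\dots,j_m$. They are therefore marked, and they belong to cells $(\mathbf j,b')$ with $b'\le b$ coordinatewise. Thus
$$N(R)\le2^m\sum_{b'\le b}2^{|b'|-M}\le4^mw_b.$$
From the cell of $\alpha$, the leaf contains only the $w_b$ points with $e=0$. Hence
$$\|P_{\nu_\alpha}\chi_\alpha\|^2\ge\langle\chi_\alpha,\psi_R\rangle^2=\frac{w_b}{2^mN(R)}\ge8^{-m}.\qquad\square$$

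## D Proofs of Theorems 3.3 and 4.1–4.3

On the hard design, $\Sigma\chi_\alpha=qP_{\nu_\alpha}\chi_\alpha$. Consequently,
$$v_\alpha:=\langle\chi_\alpha,\Sigma\chi_\alpha\rangle\ge8^{-m}q,\qquad\|\Sigma\chi_\alpha\|^2=qv_\alpha,\qquad\langle\chi_{\alpha'},\Sigma\chi_\alpha\rangle=0\quad(\alpha'\ne\alpha).\tag{5}$$
The min-max principle and the inequality $\widetilde\Sigma\succeq\Sigma-\Sigma^2/\mu$ then give
$$\kappa_{|\mathcal A|}\ge8^{-m}q,\qquad\langle\chi_\alpha,\widetilde\Sigma\chi_\alpha\rangle\ge(1-q/\mu)\,v_\alpha.\tag{6}$$

We will apply Lemma 3.2 to $cp$, where $p$ is admissible and $c\le1$ is a constant. For large $N$, the number $cp$ is admissible with $\gamma/2$ in place of $\gamma$. So the constants in properties 1 and 2 do not depend on $c$.

### D.1 Proof of Theorem 3.3

The case $k=1$ is trivial. Otherwise, take $V$ from Lemma 3.1 with $T=\lfloor k/2\rfloor$. The upper bound follows from
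$$(k-T)\kappa_k\le\sum_{i>T}\kappa_i\le\operatorname{tr}\big((I-\Pi_V)\Sigma\big).$$
For the lower bound, apply Lemma 3.2 to $c(D/k)^{m/(m-1)}$, with $c$ small enough that $|\mathcal A|\ge k$, and use (6). $\square$

### D.2 Proof of Theorem 4.1

Since $\widetilde\Sigma\preceq\mu I$ and $\widetilde\Sigma\preceq\Sigma$, every space $V$ satisfies
$$U(\mu)\le\mu\dim V+\operatorname{tr}\big((I-\Pi_V)\Sigma\big).\tag{7}$$
For $\mu\le1$, use Lemma 3.1 with $T=\lceil D\mu^{1/m-1}\rceil$. For $\mu>1$, use $U\le2^m$. For the lower bound, Lemma 3.2 with $p=\mu$ and (6) give $U(\mu)\gtrsim\mu|\mathcal A|\gtrsim D\mu^{1/m}$.

Now let $x=x_{N+1}$ be a fresh point. Let $\mathcal K'$ and $U'$ be built from all $N+1$ points. For a leaf containing any of these points, the weights in $\mathcal K$ and $\mathcal K'$ differ by a factor of at most $2$. So the two Gram matrices on the $N+1$ points are within a factor of $2$ in the semidefinite order. With $\mathbf K$ the Gram matrix of $\mathcal K$,
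$$\widetilde{\mathcal K}(x,x)=\min_{a\in\mathbb R^N}\Big\{(-a,1)^\top\mathbf K\,(-a,1)+\lambda\sum_ia_i^2\Big\}.$$
This is therefore within a factor of $2$ of the corresponding variance $v'$ for $\mathcal K'$. Observing a label at $x$ as well reduces $v'$ to $\lambda v'/(\lambda+v')\asymp\min\{v',\lambda\}$. By exchangeability,
$$\mathbb E\min\{\widetilde{\mathcal K}(x,x),\lambda\}\asymp\mathbb E\,U'\big(\lambda/(N+1)\big).\tag{8}$$
The bound already proved applies to $U'$. $\square$

### D.3 Proof of Theorem 4.2

The labels translate both laws by $Sy$, so we take $y=0$.

**Upper bound.** Given the structures, $h_T$ is Gaussian with covariance operator $\Sigma_T=\frac1T\sum_tP_{\nu_t}$. Realize it as $h_T=\Sigma_T^{1/2}\zeta$, where $\zeta$ is an independent centered Gaussian vector with covariance operator $I$. Put $h=\Sigma^{1/2}\zeta$. For an orthonormal eigenbasis $(e_k)$ of $\Sigma$,
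$$\mathbb E\|h_T-h\|^2=\sum_k\mathbb E\big\langle e_k,(\Sigma_T^{1/2}-\sqrt{\kappa_k})^2e_k\big\rangle.$$

For $s\ge0$ and $\kappa>0$, the number $(\sqrt s-\sqrt\kappa)^2$ is at most $s+\kappa$ and at most $(s-\kappa)^2/\kappa$. Since the $P_{\nu_t}$ are independent projections with mean $\Sigma$,
$$\mathbb E\langle e_k,\Sigma_Te_k\rangle=\kappa_k,\qquad\mathbb E\|(\Sigma_T-\kappa_k)e_k\|^2=(\kappa_k-\kappa_k^2)/T.$$
Terms with $\kappa_k=0$ vanish. Applying the two scalar inequalities to the spectrum of $\Sigma_T$ gives
$$\mathbb E\|h_T-h\|^2\le\sum_k\min\{2\kappa_k,1/T\}\le4U(1/T).$$

Replacing $h_T$ by $h$ in (2) gives an exact posterior sample, because $(I-S)^2\Sigma+\mu S^2=\widetilde\Sigma$. The two outputs differ by $(I-S)(h_T-h)$. The mean squared norm of this difference is at most $4U(1/T)$. It is also at most $4\operatorname{tr}((I-S)^2\Sigma)\le4U(\mu)$. Theorem 4.1 gives the claim.

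**Lower bound.** Apply Lemma 3.2 to $p/16$, so that $Tq\le1/16$ and $q/\mu\le1/16$. The output is $X=h_T-S(h_T-\xi)$.

The coordinate $\langle h_T,\chi_\alpha\rangle$ has second moment $v_\alpha$. It vanishes unless $\nu_\alpha$ is drawn, which has probability at most $Tq$. The vector $S(h_T-\xi)$ has covariance operator $\Sigma^2(\Sigma+\mu)^{-1}\preceq\Sigma^2/\mu$. By Cauchy–Schwarz and (5),
$$\mathbb E|\langle X,\chi_\alpha\rangle|\le\sqrt{Tqv_\alpha}+\sqrt{qv_\alpha/\mu}\le\tfrac12\sqrt{v_\alpha}.$$
For an exact posterior sample $g$, inequality (6) gives
$$\mathbb E|\langle g,\chi_\alpha\rangle|\ge\sqrt{\tfrac2\pi\cdot\tfrac{15}{16}\,v_\alpha}\ge\tfrac34\sqrt{v_\alpha}.$$
So every coupling satisfies $\mathbb E\langle X-g,\chi_\alpha\rangle^2\ge v_\alpha/16$. Summing over the orthonormal family gives $W_2^2\gtrsim q|\mathcal A|\gtrsim Dp^{1/m}$. $\square$

### D.4 Proof of Theorem 4.3

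The set $\mathcal F_T$ of sums of $T$ trees is a finite union of subspaces. Mapping a posterior sample $g$ to its nearest point in $\mathcal F_T$ is optimal, so
$$E_T(y)=\mathbb E\big[\operatorname{dist}^2(g,\mathcal F_T)\mid y\big].$$
If $y$ is drawn from the model, then $g$ is marginally a prior sample. This proves the last claim.

For $y=0$, project $g$ onto the space $V\subset\mathcal F_T$ of Lemma 3.1. The error is
$$\operatorname{tr}\big((I-\Pi_V)\widetilde\Sigma\big)\le\min\big\{U(\mu),\ \operatorname{tr}((I-\Pi_V)\Sigma)\big\}\lesssim Dp^{1/m}.$$

For the lower bound, apply Lemma 3.2 to $cp$, with $c\le1/2$ small enough that $|\mathcal A|\ge4T$. By (6), each $Z_\alpha=\langle g,\chi_\alpha\rangle$ is Gaussian with variance at least $v=8^{-m}q/2$. Its density is at most $(2\pi v)^{-1/2}$, so $\mathbb P(Z_\alpha^2\ge v/4)\ge1/2$, whatever its mean.

By property 3, each element of $\mathcal F_T$ is orthogonal to all but at most $T$ of the $\chi_\alpha$. Hence
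$$\operatorname{dist}^2(g,\mathcal F_T)\ge\frac v4\Big(\#\{\alpha:Z_\alpha^2\ge v/4\}-T\Big).$$
Taking expectations gives $E_T(y)\ge v|\mathcal A|/16\gtrsim Dp^{1/m}$. $\square$

## E Proof of Theorem 5.1

Let $\rho$ be the distribution of the features. The lemmas below use only $N^{1/3}\le n+1\le N+1$. They therefore also apply to the $N+1$ points in (8).

### E.1 Main lemmas

**Lemma E.1.** *On the cube, $\mathbb EU(\mu)\lesssim\sqrt\mu\,\log^{2m}N$.*

*Proof.* Every interval of bins is a disjoint union of $O(\log N)$ dyadic intervals of bins. So every leaf $R$ is a disjoint union of $O(\log^mN)$ dyadic boxes. Let $V$ be spanned by the indicators of the dyadic boxes of volume at least $\sqrt\mu$. There are $O(\log^mN)$ shapes, and boxes of one shape are disjoint. Hence $\dim V\lesssim\mu^{-1/2}\log^mN$.

The smaller boxes of $R$ form a set $R'$ with $\rho(R')\lesssim\sqrt\mu\log^mN$. Conditioning on $N(R)$ gives
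$$\mathbb E\operatorname{dist}^2(\psi_R,V)\le\mathbb E\frac{N(R')}{\max\{N(R),1\}}\le\frac{\rho(R')}{\rho(R)}.$$

Given the number of splits in each feature, the thresholds of different features are independent. In a feature that is split, the gaps between consecutive cuts are exchangeable, and each takes any given length with probability at most $m/n$. So each gap has mean inverse length $O(\log N)$, and $\mathbb E_\pi\sum_R1/\rho(R)\lesssim\log^mN$. Now apply (3) and (7). $\square$

**Lemma E.2.** *On the simplex, $\mathbb E\,\#\{k:\kappa_k\ge\tau\}\gtrsim\tau^{1/m-1}$ for $1/N\le\tau\le1$.*

*Proof.* Put $M=\lfloor c\tau^{-1/m}\rfloor$ for a small constant $c$. If $M=0$, then $\kappa_1=1$ suffices. Otherwise, $M^m\le N$ and $n+1\ge4mM$. For each of the $\gtrsim M^{m-1}$ vectors $b\in\mathbb Z_{\ge0}^m$ with $|b|=M-1$, let
$$A_b=\Big\{x\in\Delta:x^{(i)}>\frac{b_i}M\ \ \forall i\Big\},\qquad A_b'=\Big\{x\in\Delta:x^{(i)}>\frac{b_i}M+\frac1{2mM}\ \ \forall i\Big\}.$$
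The sets $A_b$ are disjoint, since a point in two of them would have coordinate sum above $1$. Also, $\rho(A_b)=M^{-m}$ and $\rho(A'_b)=(2M)^{-m}$.

With $\pi$-probability at least $(4m^2M)^{-m}$, a structure splits every feature $i$ within $(b_i/M,\,b_i/M+1/(2mM)]$. Its top leaf $R$ then satisfies $A_b'\subset R\cap\Delta\subset A_b$. Keeping only these leaves gives $\Sigma\succeq\sum_b\Sigma_b$, where $\Sigma_b\succeq0$ acts only on the points of $A_b$ and
$$\langle\psi_{A_b},\Sigma_b\psi_{A_b}\rangle\ge(4m^2M)^{-m}\theta_b,\qquad\theta_b=\frac{N(A_b')}{\max\{N(A_b),1\}}.$$

We have $\theta_b\le1$ and $\mathbb E\theta_b=2^{-m}\,\mathbb P(N(A_b)>0)\ge2^{-m-1}$. So $\theta_b\ge2^{-m-2}$ with probability at least $2^{-m-2}$. For small $c$, each such $\Sigma_b$ has an eigenvalue of at least $\tau$. The blocks are orthogonal, so the claim follows by the min-max principle. $\square$

**Lemma E.3.** *On the simplex, $s(x)=\sin(\omega x^{(1)})$ satisfies $\mathbb E\langle s,\Sigma s\rangle\lesssim\omega^{-2}\log N+1/N$.*

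*Proof.* Let $R=\prod_i(a_i,b_i]\subset(0,1]^m$ be a leaf with $\rho(R)>0$. Conditioning on $N(R)$ gives
$$\mathbb E\langle s,\psi_R\rangle^2\le\frac{\big(\int_Rs\,d\rho\big)^2}{\rho(R)}+\frac1N.$$

Put $w=\min\{b_1-a_1,\ 1-\sum_ia_i\}$. The first marginal of $\rho$ restricted to $R$ has a density that is nonincreasing on $(a_1,a_1+w]$ and zero elsewhere. Its supremum $H$ is at most $m$. The second mean value theorem gives $|\int_Rs\,d\rho|\le2H/\omega$. By convexity, the closure of $R\cap\Delta$ contains a cone of height $w$ over its section at $a_1$, so $\rho(R)\ge Hw/m$. The first term above is therefore at most $4m^2/(\omega^2w)$.

It remains to show that $\mathbb E_\pi\sum_R1/w\lesssim\log N$. As in Section B.1, we may treat the thresholds $t_1,\dots,t_m$ of the structure as independent, at the cost of a factor $e^m$. Each $w$ is a positive value of one of the $O(1)$ expressions $\varepsilon_0+\sum_i\varepsilon_it_i$, with $\varepsilon_0\in\{0,1\}$ and $\varepsilon_i\in\{0,\pm1\}$. A positive constant expression equals $1$. A nonconstant one is a bounded multiple of $1/(n+1)$ and takes each value with probability at most $1/n$. Summing the harmonic series finishes the proof. $\square$

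### E.2 Proof of the theorem

**(a)** On the cube, combine (8) with Lemma E.1. On the simplex, combine (8) with Lemma E.2 and the bound
$$U(\mu)\ge\tfrac\mu2\,\#\big\{k:\kappa_k\ge\max\{\mu,1/N\}\big\}.$$

**(b)** The target is uniformly within $1/(n+1)$ of a step function $\bar f=\varphi(0)+\sum_ka_kI_k$. Here $|a_k|\le1/(n+1)$, and $I_k$ is the indicator of $\{x^{(1)}>k/(n+1)\}$.

For any vector $e$ and any $\nu$, we have $\langle1,e\rangle^2\le\|P_\nu e\|^2$. Similarly, $\langle I_k,e\rangle^2\le\|P_\nu e\|^2$ whenever $\nu$ contains the split defining $I_k$. A uniformly chosen split of $\nu\sim\pi$ is uniform among all $nm$ splits. So
$$\langle\bar f,e\rangle^2\le2\langle1,e\rangle^2+\frac2n\sum_k\langle I_k,e\rangle^2\lesssim\langle e,\Sigma e\rangle.$$
Taking $e=(I-S)^2\bar f$ and using $(I-S)^2\Sigma\preceq\mu I$ gives $\|(I-S)\bar f\|^2\lesssim\mu$.

The variance of $Sy$ is $\operatorname{tr}(S^2)/N\le U(\mu)/(N\mu)$. Hence
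$$\mathcal R\lesssim\mu+N^{-2/3}+\frac{\mathbb EU(\mu)}{N\mu}.$$
On the cube, take $\mu=N^{-2/3}$ and use Lemma E.1. On the simplex, take $\mu=(\log N/N)^{m/(2m-1)}$ and use Theorem 4.1.

**(c)** Given the data, each of the estimators has mean $G(\Sigma)y$, where
$$\frac\kappa{\kappa+\tau}\le G(\kappa)\le\frac{2\kappa}{\kappa+\tau}$$
for a deterministic $\tau>0$. For the posterior mean, $\tau=\mu$. For (1), averaging over the trees gives $G(0)=0$ and
$$G(\kappa)=\frac\kappa{\kappa+\mu}\big(1-(1-a)^T\big),\qquad a=\epsilon(\kappa+\mu)\in[0,1].$$
Since $1-(1-a)^T$ lies between $Ta/(1+Ta)$ and twice that number, we can take $\tau=\mu+1/(\epsilon T)$. By Jensen's inequality,
$$\mathbb E\|\hat f-f\|^2\ge\mathbb E\|f-G(\Sigma)f\|^2+\frac1N\,\mathbb E\operatorname{tr}G(\Sigma)^2.\tag{9}$$

Put $\tau_*=N^{-m/(2m-1)}$. If $\tau\le\tau_*$, then $G\ge1/2$ on $[\tau_*,1]$. By Lemma E.2, the second term of (9) is $\gtrsim\tau_*^{1/m-1}/N=\tau_*$.

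If $\tau>\tau_*$, then $G(\kappa)^2\le\kappa/\tau_*$. Take the 1-Lipschitz target $f=s/\omega$, with $s$ as in Lemma E.3 and $\omega^2=C_2\log N/\tau_*$. The first term of (9) is at least
$$\omega^{-2}\Big(\tfrac12\mathbb E\|s\|^2-\mathbb E\langle s,\Sigma s\rangle/\tau_*\Big).$$
As $N\to\infty$, we have $\mathbb E\|s\|^2\to1/2$ and $N\tau_*\to\infty$. By Lemma E.3, the bracket exceeds $1/8$ once the constant $C_2$ and $N$ are large. So the risk is $\gtrsim\tau_*/\log N$ in both cases. $\square$
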